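\documentclass[pre,aps,twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\begin{document}

\title{A short proof of the $N+\log_2 N$ query bound for the binary perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A binary perceptron labels each Ising pattern by the sign of its overlap with a hidden vector of $N$ Ising weights, where $N$ is odd. Zhou showed that a student who designs the patterns adaptively and receives noiseless labels can recover all the weights from at most $N+\log_2 N$ queries. Here we simplify his two-stage proof. A pattern within one flip of both a positive and a negative pattern has overlap $\pm 1$, and the labels of its neighbors spell out the weights whichever of these two values the overlap takes. The student therefore need not locate a sign change of the overlap, and the bound follows from one identity and one inequality. For odd $N\geq 3$ a further query can be saved, giving $N+\lfloor\log_2 N\rfloor-1$. Separately, we show that $N$ queries cannot guarantee error-free inference when $N=5,9,13,\ldots$.
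\end{abstract}

\maketitle

\section{Introduction}

The binary version of Rosenblatt's perceptron~\cite{Rosenblatt} is specified by a weight vector $\bm{T}\in\{-1,+1\}^N$. It assigns to a pattern $\bm{\xi}\in\{-1,+1\}^N$ the label
\begin{equation}
  \label{eq:label}
  \sigma(\bm{\xi})={\rm sign}(\bm{\xi}\cdot\bm{T}) \; ,
\end{equation}
where $\bm{\xi}\cdot\bm{T}=\sum_i \xi_i T_i$ is the overlap. We call a pattern positive or negative according to its label. Unless stated otherwise $N$ is odd, so that the overlap never vanishes.

In the teacher--student problem $\bm{T}$ is hidden, and the student has to reconstruct it from labeled patterns. For independent random patterns, statistical mechanics predicts that about $1.25N$ labels are needed~\cite{Gyorgyi,Sompolinsky}. An active student may instead choose each pattern after seeing the earlier labels. Throughout this paper the labels are noiseless, the strategies are deterministic, and queries are counted in the worst case over $\bm{T}$. At least $N$ queries are then necessary, because there are $2^N$ possible teachers.

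Zhou~\cite{Zhou} proved that $N+\log_2 N$ queries are sufficient. His student flips longer and longer prefixes of a fixed pattern, locates by binary search a step at which the overlap changes sign, and then compares the label found there with the labels obtained after single flips. This is the closest earlier work, and the only proof of the bound known to us. Its ingredients have a longer history. Bisection between a positive and a negative example was used by Baum~\cite{Baum}, and probing near a boundary point to learn the weights appears in Refs.~\cite{LowdMeek,Abasi}. Prefix flipping is the basis of Knuth's balanced codes~\cite{Knuth}. Alon, Bergmann, Coppersmith and Odlyzko~\cite{Alon} extended Knuth's construction and showed that $(N+1)/2$ candidate patterns suffice to reach an overlap $\pm 1$. The same factor of two lies behind the stopping rule used below.

In Section~\ref{sec:proof} we prove the theorem of Ref.~\cite{Zhou} in the following form: \emph{for every odd $N$ there is an explicit strategy that determines every $\bm{T}\in\{-1,+1\}^N$ with at most $N+\lfloor\log_2 N\rfloor$ queries.} We keep Zhou's plan of a bisection followed by single flips. The simplification is that the second stage does not need the label of the pattern being flipped, so the first stage does not need to find a sign change. That section is self-contained, and the rest of the paper is not needed for the theorem. Section~\ref{sec:count} saves one more query for odd $N\geq 3$ and treats even $N$ with a fixed rule for ties. Section~\ref{sec:lower} gives two lower bounds, and Section~\ref{sec:discuss} compares the two proofs.

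\section{Inference from a neutral pattern}
\label{sec:proof}

Flipping the $i$-th entry of a pattern $\bm{z}$ gives its neighbor $\bm{z}^{(i)}$, whose overlap is $\bm{z}\cdot\bm{T}-2z_iT_i$. Call $\bm{z}$ \emph{neutral} if $|\bm{z}\cdot\bm{T}|<2$. The term $-2z_iT_i$ then decides the sign, so
\begin{equation}
  \label{eq:read}
  T_i=-z_i\,\sigma\bigl(\bm{z}^{(i)}\bigr) \qquad (i=1,\ldots,N) \; .
\end{equation}

It remains to find a neutral pattern. Since $\sigma(-\bm{\xi})=-\sigma(\bm{\xi})$, one query provides a positive pattern $\bm{x}$ and a negative pattern $\bm{y}=-\bm{x}$. While $\bm{x}$ and $\bm{y}$ differ in $d>2$ entries, query the pattern obtained from $\bm{x}$ by flipping $\lfloor d/2\rfloor$ of these entries, and let it replace whichever of $\bm{x}$, $\bm{y}$ has the same label. Each round reduces $d$ to at most $\lceil d/2\rceil$. With $k=\lfloor\log_2 N\rfloor$ we have $N<2^{k+1}$, so there are at most $k$ rounds.

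Now let $\bm{z}$ be $\bm{x}$ flipped at one entry where it differs from $\bm{y}$. Then $\bm{z}$ is within one flip of both patterns, and it is neutral because
\begin{equation}
  \label{eq:squeeze}
  -2<\bm{x}\cdot\bm{T}-2\leq\bm{z}\cdot\bm{T}\leq\bm{y}\cdot\bm{T}+2<2 \; .
\end{equation}
Its neighbor $\bm{x}$ is known to be positive. Query the other $N-1$ neighbors and apply Eq.~(\ref{eq:read}). The total is at most $1+k+(N-1)=N+k$ queries, which proves the theorem.

\section{Additional counting considerations}
\label{sec:count}

For odd $N\geq 3$ the second stage needs only $N-2$ queries. If the bisection ends with $d=2$, then $\bm{y}$ is a second neighbor of $\bm{z}$ with a known label. If it ends with $d=1$, then $\bm{z}=\bm{y}$ is negative and neutral, so $\bm{z}\cdot\bm{T}=-1$, and this equation gives the last weight from the others. Hence
\begin{equation}
  \label{eq:sharp}
  N+\lfloor\log_2 N\rfloor-1
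\end{equation}
queries suffice.

The proof in Ref.~\cite{Zhou} assumes odd $N$, but the bound $N+\log_2 N$ also holds for even $N\geq 2$ under the convention ${\rm sign}(0)=+1$. The label is then the sign of the odd integer $\bm{\xi}\cdot\bm{T}+1$. We use this quantity in place of the overlap in the definition of neutrality and in Eq.~(\ref{eq:squeeze}), and Eq.~(\ref{eq:read}) is unchanged. Begin by querying both $\bm{\xi}$ and $-\bm{\xi}$. If their labels differ, proceed as before, with at most $\lceil\log_2 N\rceil-1$ rounds of bisection and $N-2$ further queries. The total is at most $N+\lceil\log_2 N\rceil-1$. If their labels agree, then $\bm{\xi}\cdot\bm{T}=0$ and $\bm{\xi}$ is neutral. This equation and the labels of $N-1$ neighbors determine $\bm{T}$, for a total of $N+1$. Neither total exceeds $N+\log_2 N$.

\section{Lower bounds}
\label{sec:lower}

For odd $N\geq 3$, no strategy can always produce a neutral pattern with fewer than the $k+1$ queries used in Section~\ref{sec:proof}. To see this we quote the following case of the main theorem of Ref.~\cite{Alon}: if $N$ is odd and a set $V\subseteq\{-1,+1\}^N$ contains, for every $\bm{T}\in\{-1,+1\}^N$, a vector $\bm{z}$ with $|\bm{z}\cdot\bm{T}|\leq 1$, then $|V|\geq (N+1)/2$.

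Suppose a strategy always outputs a neutral pattern after at most $m$ queries. It must make a first query, since a fixed pattern $\bm{z}$ is not neutral for $\bm{T}=\bm{z}$. Let $V$ be the set of its possible outputs when the first label is $+1$, so that $|V|\leq 2^{m-1}$. One of the teachers $\bm{T}$ and $-\bm{T}$ gives this first label, and the two have the same neutral patterns. The quoted theorem therefore applies to $V$. It gives $2^m\geq N+1$, and so $m\geq k+1$.

This does not bound the cost of the whole task by $N+k$ from below, because a different strategy could make further use of the early labels. Indeed, Ref.~\cite{Zhou} suggests, on the basis of simulations with $N\leq 25$, that $N$ queries suffice if each is chosen to halve the version space (the set of weight vectors consistent with the labels so far). As a worst-case guarantee for all odd $N$ this is not true. We show in Appendix~\ref{app:half} that for $N=5,9,13,\ldots$ the second query can never halve the version space exactly, so that at least $N+1$ queries are needed. In particular, the bound (\ref{eq:sharp}) is optimal for $N=5$, as it is for $N=3$.

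\section{Discussion}
\label{sec:discuss}

The original argument~\cite{Zhou} is already elementary, and ours shares its two-stage plan. Three of its parts have been removed.

First, that argument introduces the overlap as a function along a path of prefix flips, and uses parity and a discrete intermediate value property to obtain a step between the values $+1$ and $-1$. Here there is no path and no crossing point. The student holds two patterns of opposite label, and Eq.~(\ref{eq:squeeze}) applies as soon as they are within two flips of each other.

Second, the original decoding rule uses the sign of the overlap at the crossing point and distinguishes whether a flip preserves this sign. The sign in fact cancels, which leaves the single identity (\ref{eq:read}). This is why the bisection may stop one round earlier, without querying the neutral pattern.

Third, the count becomes direct. For odd $N\geq 3$, an initial query, a complete binary search and $N$ single flips add up to as many as $N+k+2$ queries. To reach $N+\log_2 N$ along that route one can reuse one label and then solve for the last weight from the known overlap, steps which Ref.~\cite{Zhou} leaves implicit. In Section~\ref{sec:proof} we only reuse the label of $\bm{x}$, and every weight comes from the same formula.

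For odd $N\geq 3$ the optimal number of queries lies between $N$ and $N+\lfloor\log_2 N\rfloor-1$. We do not know whether its excess over $N$ stays bounded as $N$ grows.

\appendix

\section{Exact halving by the second query}
\label{app:half}

Let $N\geq 3$ be odd, and suppose that some strategy always determines $\bm{T}$ with $N$ queries. We show that $N\equiv 3 \pmod 4$. A positive label for the first pattern $\bm{\xi}^1$ leaves $2^{N-1}$ candidates. The next pattern $\bm{\xi}^2$ must split them equally, since the remaining queries can distinguish at most $2^{N-2}$ candidates. By the symmetry $\bm{T}\to-\bm{T}$, these two patterns then have equal labels with probability $1/2$ when $\bm{T}$ is uniformly random.

Replacing $\bm{\xi}^2$ by $-\bm{\xi}^2$ if necessary, we may assume that the patterns agree in an even number $a$ of entries and differ in an odd number $b=N-a$. Their overlaps with $\bm{T}$ are $S_a+S'_b$ and $S_a-S'_b$, where $S$ and $S'$ denote independent simple random walks started at zero. The labels are thus equal with probability
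\begin{equation}
  p(a,b)=\Pr\bigl(|S_a|>|S'_b|\bigr) \; .
\end{equation}

Since $b$ is odd, $S_b\neq 0$, and so $|S_{b+1}|=|S_b|+\eta$ with an independent uniform sign $\eta$. The difference $|S_{b+1}|-|S'_b|$ is therefore symmetrically distributed. It is also odd, and hence $p(b+1,b)=1/2$.

Two further steps change $S_a$ by $+2$ or $-2$ with probability $1/4$ each, and otherwise leave it unchanged. For even $a\geq 0$ and odd $t\geq 1$ this gives
\begin{multline}
  \Pr\bigl(|S_{a+2}|>t\bigr)-\Pr\bigl(|S_a|>t\bigr) \\
  =\tfrac12\bigl[\Pr(S_a=t-1)-\Pr(S_a=t+1)\bigr] \; .
\end{multline}
The right-hand side is nonnegative, and it is positive for $t=1$, because binomial coefficients decrease away from the center. Averaging over $t=|S'_b|$, which equals $1$ with positive probability, shows that $p(a,b)$ is strictly increasing in even $a$. Thus $p(a,b)=1/2$ forces $a=b+1$, and $N=2b+1\equiv 3\pmod 4$.

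\begin{thebibliography}{9}

\bibitem{Rosenblatt}
F. Rosenblatt, The perceptron: A probabilistic model for information storage and organization in the brain, Psychol. Rev. \textbf{65}, 386 (1958).

\bibitem{Gyorgyi}
G. Gy\"orgyi, First-order transition to perfect generalization in a neural network with binary synapses, Phys. Rev. A \textbf{41}, 7097 (1990).

\bibitem{Sompolinsky}
H. Sompolinsky, N. Tishby, and H. S. Seung, Learning from examples in large neural networks, Phys. Rev. Lett. \textbf{65}, 1683 (1990).

\bibitem{Zhou}
H.-J. Zhou, Active online learning in the binary perceptron problem, Commun. Theor. Phys. \textbf{71}, 243 (2019); arXiv:1902.08043.

\bibitem{Baum}
E. B. Baum, Neural net algorithms that learn in polynomial time from examples and queries, IEEE Trans. Neural Netw. \textbf{2}, 5 (1991).

\bibitem{LowdMeek}
D. Lowd and C. Meek, Adversarial learning, in \emph{Proceedings of KDD 2005} (ACM, 2005), p. 641.

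\bibitem{Abasi}
H. Abasi, A. Z. Abdi, and N. H. Bshouty, Learning Boolean halfspaces with small weights from membership queries, in \emph{Proceedings of ALT 2014} (Springer, 2014), p. 96; arXiv:1405.1535.

\bibitem{Knuth}
D. E. Knuth, Efficient balanced codes, IEEE Trans. Inf. Theory \textbf{32}, 51 (1986).

\bibitem{Alon}
N. Alon, E. E. Bergmann, D. Coppersmith, and A. M. Odlyzko, Balancing sets of vectors, IEEE Trans. Inf. Theory \textbf{34}, 128 (1988).

\end{thebibliography}

\end{document}
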